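# Diameter and Isolation Time Determine the Worst-Case Cost of High-Dimensional Zeroth-Order Convex Learning with Changing Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods let a network of clients train a model from loss values alone. Stability analyses bound their generalization gap, but do not say how long a network must run before its local models have small test error. We study this question for convex Lipschitz losses in dimension $d$. There are $m$ clients with heterogeneous data, each making one two-point query per step and sending messages of unrestricted size. Two features of the topology matter: its dynamic diameter $\tau$, and an *isolation time* $G\in[1,\tau]$ that measures how long clients remain in small groups. On every changing topology of finite diameter, given its cluster structure and nearly the optimal number of samples, all local models reach excess population risk $\epsilon$ in

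$$\tilde O\left(\frac{d}{m\epsilon^2}+\min\left\{\frac{\tau}{\epsilon^2},\ \frac{\tau+\sqrt{\tau}\,(dG)^{1/4}}{\epsilon}\right\}\right)$$

steps. Suppose that $d\ge\epsilon^{-4}$, that $\epsilon$ is below an inverse polylogarithmic threshold, and that each query carries fresh randomness. We prove that this bound is then optimal among all algorithms, up to logarithms, for the worst topology with the given parameters. Every connected static graph has $G=O(\log\tau)$. It follows that a changing topology can be polynomially slower than every static graph of the same diameter. The algorithm smooths the loss with a Gibbs measure that couples the clients at all time scales.

## Introduction

ZO optimization is used when a loss can be evaluated but not differentiated (Nesterov and Spokoiny 2017). A two-point query reveals about one coordinate's worth of a gradient, so a single machine needs order $d/\epsilon^2$ queries to reach accuracy $\epsilon$ (Duchi et al. 2015; Shamir 2017). A network can share this cost, at a speed that depends on its topology.

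The test error of a learned model is the sum of a generalization gap and an optimization error. Hu et al. (2025) bound the gap of ZO decentralized SGD with changing topology, for smooth losses. Their bound for the consensus model does not involve the topology. Their bound for local models involves $\sum_t\mathrm{Tr}(\mathbf W^{T-1:t})$, a sum of traces of products of mixing matrices. They note that the total error still depends on the topology, and they leave nonsmooth losses open.

On the optimization side, existing methods describe the network by one number, the time $\tau$ needed to exchange information across it. They either spend $\tau\min\{\epsilon^{-2},d^{1/4}\epsilon^{-1}\}$ steps on communication or give up the speedup in $m$ (Table 1). This leads to the following question: **How quickly can any ZO algorithm give every client a small test error, and which features of a changing topology decide this?**

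The answer involves a second number, a counterpart of the trace sum above. Our contributions are as follows.

- **An algorithm for every changing topology.** For convex Lipschitz losses, Theorem 3 proves the bound in the abstract. On every connected static graph it gives $\tilde O(d/(m\epsilon^2)+m/\epsilon)$ steps, so the dimension enters only through the total query budget.
- **Lower bounds for all algorithms.** Theorem 5 assumes $d\ge\epsilon^{-4}$, small $\epsilon$, and fresh randomness in each query. It shows that the upper bound is tight, up to logarithms, in the worst case for each feasible $(m,\tau,G)$.
- **The price of a changing topology.** Under the same assumptions, the term $\sqrt\tau(dG)^{1/4}$ is of order $\tau^{1/2}d^{1/4}$ for the worst static graph and $\tau^{3/4}d^{1/4}$ for the worst changing topology. The complexity of the ring is also determined (Corollaries 6 and 7).

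**Notations.** The norm is Euclidean, $\Omega$ is the unit ball of $\mathbb R^d$, and $[m]=\{1,\dots,m\}$ with $m\ge2$. We set $\ell=\log(md\tau/\epsilon)$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\ell$, and $c,C$ are positive absolute constants. Proofs are in the appendices.

## Preliminaries

### Distributed Learning with Heterogeneous Data

Client $i$ holds $n$ independent samples from a distribution $D_i$. The loss $f(x;Z,\omega)$ may depend on internal randomness $\omega$, such as simulator noise or data augmentation. Deterministic losses are a special case. The population risk is

$$F(x)=\frac1m\sum_{i=1}^m\mathbb E_{Z\sim D_i,\,\omega}\,f(x;Z,\omega).$$

### Decentralized Learning with Changing Topology

A topology is a sequence of graphs on $[m]$, for example the supports of mixing matrices $\mathbf W^0,\mathbf W^1,\dots$. In each step, every client makes a query and then sends an arbitrary message to its current neighbors. Client $i'$ *reaches* client $i$ during an interval of steps if a message can be relayed from $i'$ to $i$ in that interval. Every client reaches itself.

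### Decentralized Learning with Zeroth-order Oracles

In a query, a client chooses one of its samples $Z$ and two points $x,x'\in\mathbb R^d$. It receives $f(x;Z,\omega)$ and $f(x';Z,\omega)$ for one fresh draw of $\omega$. Queries are the only access to the data. An algorithm may be randomized and may choose its queries adaptively. After $T$ steps, client $i$ outputs a local model $\hat x_i\in\Omega$.

### Assumptions and Definitions

**Assumption 1.** *Every $f(\cdot;Z,\omega)$ is convex and $1$-Lipschitz on $\mathbb R^d$.*

**Definition 1 (Complexity).** *For a given topology, $T^*(\epsilon)$ is the least $T$ for which some algorithm guarantees*

$$\max_i\ \mathbb E F(\hat x_i)-\min_\Omega F\le\epsilon$$

*on all problems satisfying Assumption 1.*

**Definition 2 (Diameter and Isolation Time).** *Let $N(s)$ be the least number of clusters in a partition of $[m]$ such that, in every interval of $s$ steps, any two clients of the same cluster reach each other. Thus $N(0)=m$, and $N$ is non-increasing. The dynamic diameter $\tau$, assumed finite, is the least $s\ge2$ with $N(s)=1$. The isolation time is*

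$$G=\frac1m\sum_{s=0}^{\tau-1}N(s).$$

**Remark 1.** Always $\max\{1,\tau/m\}\le G\le\tau$. Federated learning with one synchronization every $\tau$ steps has $G=\tau$. If clients also average inside fixed cliques at every step, then $N(s)$ is the number of cliques for $1\le s<\tau$. This equals the trace of a product of $s$ mixing matrices between synchronizations. In that case $mG$ is essentially the trace sum of Hu et al. (2025) over one period.

## Upper Bound for Local Models

Acceleration needs a smooth objective. Gaussian smoothing with error $\epsilon$ gives smoothness $\sqrt d/\epsilon$. We build a smoother surrogate whose gradient the network can estimate in about the time of one global exchange.

### Multiscale Smoothing

Let $h_i$ be the empirical risk of client $i$ on a nonempty batch of its samples, averaged over $\omega$. Let $h=\frac1m\sum_ih_i$ and $J=\lceil\log_2\tau\rceil$. For $0\le j<J$, let $\mathcal P_j$ be a partition attaining $N(2^j)$, and let $\Pi_j\in\mathbb R^{m\times m}$ average over its clusters. The algorithm knows these partitions and $\tau$, but need not know the individual graphs. Put

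$$A=2^{-J}I+\sum_{j<J}2^{-j}(I-\Pi_j).$$

Let $b=\sqrt{C_0\ell}$ for a large constant $C_0$. Given $\lambda>0$, set $\eta=b2^{-J}/\lambda$ and $\theta=b\eta$. With $(\xi_1,\dots,\xi_m)\sim\mathcal N(0,\eta^2A^{-1}\otimes I_d)$, define

$$\Phi(x)=-\frac\theta m\log\mathbb E\exp\Big(-\frac1\theta\sum_ih_i(x+\xi_i)\Big).$$

Let $\pi_x$ be the law on $y=(y_1,\dots,y_m)$ obtained by reweighting the law of $(x+\xi_i)_i$ by $\exp(-\sum_ih_i(y_i)/\theta)$. Write $\bar y=\frac1m\sum_iy_i$.

**Lemma 1 (Surrogate).** *The function $\Phi$ is convex, $1$-Lipschitz and $\lambda$-smooth, and*

$$-\frac1{2\lambda}\le\Phi-h\le\frac{b\sqrt{2dG}}{\tau\lambda}.$$

*For $y\sim\pi_x$, the vector $\lambda(x-\bar y)$ has mean $\nabla\Phi(x)$ and total variance at most $b^2d/(m\tau)$.*

To sample from $\pi_x$, we give each cluster $Q$ of each level a center $c_Q$. Let $Q_j(i)$ be the level-$j$ cluster containing $i$, and put

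$$w=\sum_{j=0}^J2^{-j},\qquad \bar c_i=\frac1w\Big(2^{-J}x+\sum_{j<J}2^{-j}c_{Q_j(i)}\Big).$$

**Algorithm 1: Multiscale gradient estimate at $x$**

1. Set every center to $x$.
2. For $r=1,\dots,R$, where $R=\lceil2J2^Jb^2\rceil$:
   - Each client $i$ draws $y_i$ from the density proportional to $\exp\big(-h_i(y)/\theta-w\|y-\bar c_i\|^2/(2\eta^2)\big)$, using the rejection sampler of Appendix A.
   - For each $j<J$ with $2^j\mid r$, the clients pause for $2^j$ steps. During the pause, each $Q\in\mathcal P_j$ shares its $y_i$ and draws a common center $c_Q\sim\mathcal N\big(\frac1{|Q|}\sum_{i\in Q}y_i,\ \frac{2^j\eta^2}{|Q|}I_d\big)$.
3. Broadcast all $y_i$ and one $\zeta\sim\mathcal N(0,I_d/(m\tau))$. Return $\lambda(x-\bar y)+\zeta$.

**Lemma 2 (Sampling).** *Algorithm 1 takes $O(\tau b^6)$ steps and returns the same vector to all clients. Its law is within total variation $e^{-b^2/16}$ of an unbiased estimate of $\nabla\Phi(x)$ with total variance at most $2b^2d/(m\tau)$.*

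**Remark 2.** Level $j$ is slow to update, but it is updated rarely and coupled weakly. Each level therefore costs one step per sweep on average. The couplings confine the perturbations $\xi_i$, whose mean squared size is governed by $\frac1m\mathrm{Tr}A^{-1}\le2G$.

### Excess Risk Bounds

Define

$$\mathcal T(\epsilon)=\frac{d}{m\epsilon^2}+\min\left\{\frac{\tau}{\epsilon^2},\ \frac{\tau+\sqrt\tau\,(dG)^{1/4}}{\epsilon}\right\}.$$

**Theorem 3 (Every Changing Topology).** *Let Assumption 1 hold, let $0<\epsilon\le1/2$, and let $n\ge C\log(1/\epsilon)\max\{1,1/(m\epsilon^2)\}$. Then $T^*(\epsilon)=\tilde O(\mathcal T(\epsilon))$.*

**Remark 3.** The guarantee concerns population risk, although samples are queried many times. Stability of regularized risk minimization controls the gap. Every algorithm needs $mn=\Omega(\epsilon^{-2})$ samples (Agarwal et al. 2012).

**Corollary 4 (Static Graphs).** *A connected static graph has $G\le4(1+\log\tau)$. Under the conditions of Theorem 3, every such graph satisfies*

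$$T^*(\epsilon)=\tilde O\left(\frac{d}{m\epsilon^2}+\min\left\{\frac{\tau}{\epsilon^2},\frac{\tau+\tau^{1/2}d^{1/4}}{\epsilon}\right\}\right)\le\tilde O\left(\frac{d}{m\epsilon^2}+\frac m\epsilon\right).$$

## Lower Bounds for Local Models

Cut time into consecutive *windows* of $q$ steps. Reaching "within a window" means reaching before the last query of that window.

**Theorem 5 (All Algorithms).** *Assume $d\ge\epsilon^{-4}$ and $\epsilon\le c\ell^{-2}$. The following hold for every topology and every $n$.*

*(a) Let $I$ be a set of at least $m/9$ clients. Suppose that, within each window, every client of $I$ is reached by at most $V$ clients of $I$, where $qV\le d$. Then*

$$T^*(\epsilon)\ge\frac{c\,q}{\ell^3}\min\left\{\frac1{\epsilon^2},\ \frac1\epsilon\Big(\frac d{qV}\Big)^{1/4}\right\}.$$

*(b) Let $I_0,I_1$ each contain at least $m/9$ clients. Suppose that no client of either set reaches the other set within any window. Then $T^*(\epsilon)\ge cq/\epsilon$.*

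*(c) $T^*(\epsilon)\ge cd/(m\epsilon^2)$.*

**Remark 4.** Parts (b) and (c) adapt classical arguments. Part (a) is the new one. Its loss hides a chain of $k$ directions, each with slope $\kappa$ under noise of roughly unit size. A group with $H=qV$ queries can only find a vector whose correlation with the next direction is about $\kappa\sqrt{H/d}$. A convex penalty on the uncorrelated part makes that vector useless when $\kappa^2\sqrt{H/d}\lesssim1/k$. The network then advances one link per window, and its error remains of order $\kappa/\sqrt k$.

For integers $\tau\ge2$ and $1\le B\le\min\{\tau,m/2\}$, define the *clique topology* as follows. Split the clients into two halves, and cut each half into as few cliques of size at most $B$ as possible. The cliques communicate internally at every step. All clients communicate at the end of every $\tau$-th step.

**Corollary 6 (Changing Topologies).** *The clique topology has diameter $\tau$ and $\tau/B\le G\le3\tau/B$. Under the conditions of Theorems 3 and 5, it has $T^*(\epsilon)=\tilde\Theta(\mathcal T(\epsilon))$.*

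As $B$ varies, this covers every feasible value of $G$ up to a constant factor.

**Corollary 7 (Static Graphs).** *Assume the conditions of Theorems 3 and 5. For $2\le\tau<m$, the first bound of Corollary 4 is attained, up to logarithms, by a tree of diameter at most $\tau$. On the ring,*

$$T^*(\epsilon)=\tilde\Theta\left(\frac d{m\epsilon^2}+\frac m\epsilon\right).$$

**Remark 5.** Take $d=\epsilon^{-8}$, $\tau=\epsilon^{-4}$ and $m=\epsilon^{-5}$. Every static graph of this diameter needs only $\tilde O(\epsilon^{-5})$ steps. The changing topology with $B=1$ has the same diameter and needs $\tilde\Theta(\epsilon^{-6})$ steps. The diameter alone therefore does not determine the cost of ZO learning.

## Related Work

| Method | Reference | Steps, up to logarithms |
|---|---|---|
| Minibatch ZO-SGD | Duchi et al. (2015); Shamir (2017) | $\frac d{m\epsilon^2}+\frac\tau{\epsilon^2}$ |
| Randomized smoothing | Gasnikov et al. (2022); Lobanov et al. (2023) | $\frac d{m\epsilon^2}+\frac{\tau d^{1/4}}\epsilon$ |
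| ZO sliding | Beznosikov, Gorbunov, and Gasnikov (2020) | $\frac d{\epsilon^2}+\frac\tau\epsilon$ |
| Multiscale smoothing | Theorem 3 | $\frac d{m\epsilon^2}+\min\big\{\frac\tau{\epsilon^2},\frac{\tau+\sqrt\tau(dG)^{1/4}}\epsilon\big\}$ |

Table 1: Bounds for convex Lipschitz losses. Earlier bounds are translated to the present model by charging $\tau$ steps for each global exchange. The last row is never worse than the others, up to logarithms.

**Rates.** Nikolakakis et al. (2022) and Hu et al. (2025) bound the generalization gap of specific ZO algorithms. With exact subgradients, the known optimal decentralized rates involve a single network parameter (Scaman et al. 2018; Kovalev et al. 2024). Our communication model is the graph oracle model of Woodworth et al. (2018).

**Tools for the upper bound.** For one client, $\Phi$ is the local entropy of Chaudhari et al. (2017). Gibbs sampling with Gaussian auxiliary variables appears in Vono, Dobigeon, and Chainais (2019), Lee, Shen, and Tian (2021), and Yuan et al. (2023). Our rejection step is a variant of the value-query sampler of Gopi, Lee, and Liu (2022), using the Poisson estimator of Beskos et al. (2006). The passage to population risk is the localization of Feldman, Koren, and Talwar (2020). What we add is the coupling across time scales and the trace bound that links smoothing error to topology.

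**Tools for the lower bound.** The chain function is due to Nemirovski (1994). Penalizing exploration with a "wall" is an idea of Bubeck et al. (2019). The alternating chain in part (b) follows Arjevani and Shamir (2015), with random rotations as in Woodworth et al. (2018). Part (c) is essentially the bound of Duchi et al. (2015).

## Conclusion and Limitations

For high-dimensional convex Lipschitz learning from two-point feedback, the diameter and the isolation time determine the worst-case complexity up to logarithms.

The result has four limitations.

- Tightness is proved for the worst topology with given parameters and for the named examples. It is not proved for every graph, for instance for grids.
- The lower bounds require $d\ge\epsilon^{-4}$.
- Parts (a) and (c) of Theorem 5 use fresh randomness in each query. They cover randomized losses and streaming data, but not repeated queries to a fixed deterministic loss. The upper bound covers that case too.
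- Messages have unrestricted size, and the algorithm is given the partitions.

## Appendix A: Proofs of the Upper Bounds

We use two known results.

**Fact A.** If $\pi$ is $\mu$-strongly log-concave and $\pi'\propto e^{-\psi}\pi$ with $\psi$ $L$-Lipschitz, then $W_2(\pi,\pi')\le L/\mu$. Indeed, the Talagrand and log-Sobolev inequalities give $W_2^2\le\frac2\mu\mathrm{KL}(\pi'\|\pi)\le L^2/\mu^2$ (Otto and Villani 2000).

**Fact B (Ghadimi and Lan 2013).** Suppose that on $\Omega$,

$$\tfrac\mu2\|y-x\|^2\le\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle\le\tfrac L2\|y-x\|^2+M\|y-x\|.$$

Suppose also that the initial suboptimality is at most $\Delta_0$ and that unbiased gradient estimates of variance at most $v$ are available. Then expected suboptimality $\alpha$ is reached with

$$O\Big(\sqrt{L/\mu}\,\max\{1,\log(\Delta_0/\alpha)\}+\frac{M^2+v}{\mu\alpha}\Big)$$

estimates.

### Proof of Lemma 1

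The integrand defining $\Phi$, including the Gaussian density, is jointly log-concave in $(x,\xi)$. Prékopa's theorem shows that $\Phi$ is convex. Shifting $x$ by $u$ changes $\sum_ih_i(x+\xi_i)$ by at most $m\|u\|$, so $\Phi$ is $1$-Lipschitz.

Change variables to $y_i=x+\xi_i$ and differentiate the Gaussian density. Since $A\mathbf 1=2^{-J}\mathbf 1$ and $\lambda=\theta2^{-J}/\eta^2$,

$$\nabla\Phi(x)=\lambda(x-\mathbb E_{\pi_x}\bar y),\qquad\nabla^2\Phi(x)=\lambda I-\frac{m\lambda^2}\theta\mathrm{Cov}_{\pi_x}(\bar y).$$

Thus $\Phi$ is $\lambda$-smooth. Convexity gives $\lambda^2\,\mathrm{Tr}\,\mathrm{Cov}(\bar y)\le\lambda\theta d/m=b^2d/(m2^J)$, which proves the variance bound.

Let $g_i$ be a subgradient of $h_i$ at $x$. Since $A^{-1}\preceq2^JI$,

$$\mathbb E\exp\Big(-\frac1\theta\sum_i\langle g_i,\xi_i\rangle\Big)\le\exp\Big(\frac{m\eta^22^J}{2\theta^2}\Big).$$

Together with $h_i(x+\xi_i)\ge h_i(x)+\langle g_i,\xi_i\rangle$, this gives $\Phi\ge h-1/(2\lambda)$. In the other direction, Jensen's inequality gives

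$$\Phi-h\le\frac1m\sum_i\mathbb E\|\xi_i\|\le\eta\sqrt{d\,\mathrm{Tr}(A^{-1})/m}.$$

It remains to bound the trace. We have $A\succeq2^{-j}(I-\Pi_j)$, and $\Pi_j$ has rank $N(2^j)$. Hence at most $N(2^j)$ eigenvalues of $A$ lie below $2^{-j}$. Each eigenvalue $a$ is at least $2^{-J}$, so it satisfies $1/a\le1+\sum_{j<J}2^j\mathbf 1\{a<2^{-j}\}$. Since $N$ is non-increasing and $2^{J-1}<\tau$,

$$\mathrm{Tr}A^{-1}\le m+\sum_{j<J}2^jN(2^j)\le2\sum_{s<\tau}N(s)=2mG.$$

Finally, $\eta\le b/(\tau\lambda)$. ∎

### Proof of Lemma 2

**Step 1: the local draw.** Substitute $y=\bar c_i+\eta v/\sqrt w$. The target becomes the standard Gaussian law reweighted by $e^{-U(v)}$, where $U=\mathbb E_zU_z$. Here $z$ consists of a uniformly random sample from the batch and a fresh $\omega$. Each $U_z$ is $1/b$-Lipschitz.

Write $[t]$ for $t$ clipped to $[-1,1]$. One trial of the sampler works as follows.

1. Draw independent standard Gaussians $v,v'$ and a Poisson number $K$ with mean $2$.
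2. Use $K$ queries to obtain $K$ independent copies $D_1,\dots,D_K$ of $D=U_z(v')-U_z(v)$.
3. Accept $v$ with probability $\prod_{k\le K}(1+[D_k])/2$.

Given $(v,v')$, the acceptance probability is $\exp(\mathbb E_z[D]-1)\ge e^{-2}$. If this weight were $\exp(\mathbb E_zD-1)=e^{U(v')-U(v)-1}$, the accepted $v$ would have exactly the target law. The two weights differ by at most $e^{|\mathbb E_zD|}\,\mathbb E_z(|D|-1)_+$.

Both $\mathbb E_zD$ and, for fixed $z$, $D$ are centered $(\sqrt2/b)$-Lipschitz functions of $(v,v')$. They therefore have tails at most $2e^{-b^2t^2/4}$. By Cauchy–Schwarz, the expected difference of the weights is $O(e^{-b^2/8})$. The normalizing constant is at least $e^{-2}$, so the total variation error is $O(e^{-b^2/8})$.

Repeated trials finish within $O(b^2)$ queries except with probability $e^{-b^2}$. We stop at that budget and return an arbitrary point on failure.

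**Step 2: mixing.** Assume for now that the local draws are exact. Consider the joint density of $(y,c)$ proportional to

$$\exp\Big(-\frac1\theta\sum_ih_i(y_i)-\frac1{2\eta^2}\sum_i\Big[2^{-J}\|y_i-x\|^2+\sum_{j<J}2^{-j}\|y_i-c_{Q_j(i)}\|^2\Big]\Big).$$

Integrating out the centers leaves $\pi_x$. Every update in Algorithm 1 draws from a conditional law of this density, and so preserves it.

Run a second chain $(y',c')$ started from this density. Fact A, applied to the Gaussian law of $(x+\xi_i)_i$, gives $\mathbb E\|y_i'-x\|\le(\sqrt m+b\sqrt d)/\lambda$. Hence the initial centers satisfy

$$\mathbb E\|c_Q-c_Q'\|\le e_0:=(\sqrt m+2b\sqrt d)/\lambda.$$

Couple center updates by using the same Gaussian noise. By Fact A with a linear $\psi$, the local draws can be coupled so that their conditional expected distance is at most $\|\bar c_i-\bar c_i'\|$.

Let $e_r=\max_i\mathbb E\|y_i-y_i'\|$ after sweep $r\ge1$. Before sweep $r$, level $j$ was last set at some time $r_j$ with $\max\{0,r-2^j\}\le r_j<r$. Therefore

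$$e_r\le\frac1w\sum_{j<J}2^{-j}e_{r_j}.$$

Put $\gamma=1/(2J2^J)$. Then

$$\sum_{j<J}2^{-j}e^{\gamma2^j}\le\sum_{j<J}2^{-j}+2\gamma J=w.$$

By induction $e_r\le e_0e^{-\gamma r}$, so $e_R\le e_0e^{-b^2}$.

**Step 3: error and cost.** After $\zeta$ is added, the outputs of the two chains are within total variation $\lambda e_R\sqrt{m\tau}$. The inexact local draws add $O(mRe^{-b^2/8})$. For large $C_0$ the sum is at most $e^{-b^2/16}$. The output of the stationary chain has the stated mean and variance by Lemma 1.

Local draws take $O(Rb^2)$ steps, pauses take at most $RJ$ steps, and the final broadcast takes $\tau$ steps. Since $J=O(b^2)$, the total is $O(\tau b^6)$. ∎

### Proof of Theorem 3

We prove excess risk at most $13\epsilon$ and then rescale $\epsilon$. Let $K=\lceil\log_2(1/\epsilon)\rceil$. Each client forms $K$ disjoint batches of size $n_0$, with $mn_0\ge\epsilon^{-2}$. First suppose that Algorithm 1 returns the unbiased estimates of Lemma 2.

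Set $x_0=0$. In phase $k=1,\dots,K$, let $h^{(k)}$ be the average empirical risk of the $k$-th batches. Put

$$\mu_k=2^k\epsilon\le2,\qquad\alpha_k=2^{-k}\epsilon,\qquad\lambda_k=(1+b\sqrt{2dG}/\tau)/\alpha_k.$$

Let $\Phi_k$ be the surrogate of $h^{(k)}$ with parameter $\lambda_k$. All clients run the method of Fact B on $\Phi_k+\frac{\mu_k}2\|\cdot-x_{k-1}\|^2$ over $\Omega$, to accuracy $\alpha_k$. They obtain a common point $x_k$, and finally output $x_K$.

**Cost.** Fact B applies with $\Delta_0=O(1)$ and with either $(L,M)=(\lambda_k+\mu_k,0)$ or $(L,M)=(\mu_k,2)$. Since $\mu_k\alpha_k=\epsilon^2$, the better choice uses

$$\tilde O\left(\frac d{m\tau\epsilon^2}+\min\left\{\frac1{\epsilon^2},\ \frac{1+(dG)^{1/4}\tau^{-1/2}}\epsilon\right\}\right)$$

estimates. Each costs $\tilde O(\tau)$ steps, so all phases together take $\tilde O(\mathcal T(\epsilon))$ steps.

**Risk.** Let $u_k$ minimize $h^{(k)}+\frac{\mu_k}2\|\cdot-x_{k-1}\|^2$ over $\Omega$, and let $u_0$ minimize $F$ over $\Omega$. By Lemma 1, $\Phi_k-h^{(k)}$ takes values in an interval of length $\alpha_k$. So $x_k$ is $2\alpha_k$-suboptimal in expectation for the objective of $u_k$. Strong convexity gives

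$$\mathbb E\|x_k-u_k\|^2\le4\alpha_k/\mu_k=4^{1-k}.$$

The bound $4^{1-k}$ also holds for $k=0$.

Replacing one sample of phase $k$ changes that objective by a $2/(mn_0)$-Lipschitz function. This moves $u_k$ by at most $2/(\mu_kmn_0)$. Swapping each sample with an independent copy from the same client gives

$$\mathbb E[F(u_k)-h^{(k)}(u_k)]\le\frac2{\mu_kmn_0}.$$

The points $u_{k-1}$ and $x_{k-1}$ are independent of the $k$-th batches. Comparing $u_k$ with $u_{k-1}$ therefore yields

$$\mathbb E[F(u_k)-F(u_{k-1})]\le\frac{\mu_k}2\,4^{2-k}+\frac2{\mu_kmn_0}\le10\cdot2^{-k}\epsilon.$$

Sum over $k$ and add $\mathbb E\|x_K-u_K\|\le2\epsilon$. The excess risk is at most $12\epsilon$.

The number of estimates is $\tilde O(d/\epsilon^2)$. For large $C_0$, Lemma 2 couples the actual run to the idealized run except with probability $\epsilon/2$. Excess risk on $\Omega$ is at most $2$, so this adds at most $\epsilon$. ∎

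### Proof of Corollary 4

Fix $s<\tau\le m$ and put $r=\lfloor s/4\rfloor$. Take a maximal set of vertices at pairwise distance greater than $2r$, and assign each client to a nearest one. The clusters have diameter at most $4r\le s$.

The balls of radius $r$ around the chosen vertices are disjoint, and each contains at least $r+1$ clients. Hence $N(s)\le4m/(s+1)$, and summing over $s$ bounds $G$. The last inequality of the corollary follows from $m^{1/2}d^{1/4}=(d/m)^{1/4}m^{3/4}\le d/m+m$. ∎

## Appendix B: Proofs of the Lower Bounds

The hard instances are random, so we may fix the algorithm's random seed. The sample $Z$ is only a label that selects the client's loss. The value of $n$ therefore plays no role. We allow the output $\hat x$ to depend on all answers received anywhere in the network.

### Two Lemmas

**Lemma 8 (Adaptive Measurements).** *Let $a$ be uniform on the unit sphere of a space of dimension $D\ge d/2+1$. For $t=1,\dots,H$, observe $Y_t=M_t(a)+\nu\gamma_t$. Here $\gamma_t$ is a fresh standard Gaussian of dimension at most $4$, and $M_t$ is an $L$-Lipschitz map determined by $Y_1,\dots,Y_{t-1}$. For every $v=v(Y)$ with $\|v\|\le1$ and every even $p\ge2$,*

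$$\|\langle a,v\rangle\|_{L^p}\le\sqrt{\frac{2p}d}+\frac{4p^{3/2}L\sqrt H}{\nu d}.$$

*Proof.* Let $\mathcal L(Y|a)$ be the likelihood, and let $\nabla$ denote the spherical gradient in $a$. The score is

$$S=\nabla\log\mathcal L=\nu^{-1}\sum_t(\mathrm dM_t(a))^\top\gamma_t.$$

Given $a$, its summands are martingale differences. Burkholder's (1988) inequality for Hilbert-valued martingale differences states that $\|\sum_tX_t\|_{L^p}\le(p-1)\|(\sum_t\|X_t\|^2)^{1/2}\|_{L^p}$. Thus

$$\|S\|_{L^p}\le pL\nu^{-1}\sqrt{4H+p}\le2p^{3/2}L\sqrt H/\nu.$$

For fixed $Y$, the function $u=\langle a,v\rangle$ has spherical Laplacian $-(D-1)u$, and $\|\nabla u\|\le1$. Integrate by parts against $u^{p-1}\mathcal L$, and then integrate over $Y$. This gives

$$(D-1)\,\mathbb Eu^p\le(p-1)\,\mathbb Eu^{p-2}+\mathbb E\big[|u|^{p-1}\|S\|\big].$$

By Hölder's inequality, $\chi=\|u\|_{L^p}$ satisfies $(D-1)\chi^2\le p+\chi\|S\|_{L^p}$. Solving for $\chi$ proves the claim. ∎

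Let $a_1,\dots,a_k$ be orthonormal with $k\le d/4$, and let $0<\delta\le1/(2\sqrt k)$. Let $P_r$ project onto $E_r=\mathrm{span}(a_1,\dots,a_{r-1})^\perp$. Define the convex $1$-Lipschitz *wall*

$$\Xi_r(x)=\max\{\langle y,x\rangle:\ \|y\|\le1,\ |\langle a_j,y\rangle|\le\delta\text{ for }j\le r\}.$$

**Lemma 9 (Wall).**

*(i) $\Xi_r(x)\ge\|P_{r+1}x\|$.*

*(ii) If $|\langle a_j,x\rangle|\le\delta\|P_{r+1}x\|$ for all $j>r$, then $\Xi_k(x)=\Xi_r(x)$.*

*(iii) Fix $a_1,\dots,a_{r-1}$, a subspace $U\subset E_r$ of dimension at most $2$, and points $x,x'$ with $P_rx,P_rx'\in U$. Then $\Xi_r(x)$ and $\Xi_r(x')$ depend on $a_r$ only through $\beta=P_Ua_r$. On the disc $\|\beta\|\le\rho$, where $\rho\le1/4$, their difference is $12\rho\|x-x'\|$-Lipschitz in $\beta$.*

*Proof.* Put $h=\|P_{r+1}x\|$ and $u_j=\langle a_j,x\rangle$. Write $[t]_\delta$ for $t$ clipped to $[-\delta,\delta]$. If $h=0$, a maximizer lies in $\mathrm{span}(a_1,\dots,a_r)$, and (i) and (ii) follow.

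If $h>0$, the optimality conditions give the unique maximizer

$$y=\frac{P_{r+1}x}s+\sum_{j\le r}[u_j/s]_\delta\,a_j,\qquad s=\Big(h^2+\sum_{j\le r}\min\{|u_j|,\delta s\}^2\Big)^{1/2}\ge h.$$

The vector $P_{r+1}x/h$ is feasible, which proves (i). Under the hypothesis of (ii), $y$ satisfies the remaining constraints, which proves (ii).

For (iii), let $v=P_rx$. Then $u_r=\langle\beta,v\rangle$ and $h^2=\|v\|^2-u_r^2$, so the dependence is only through $\beta$. Suppose $v\ne0$. Then $s\ge h\ge\|v\|/2$, and $\phi=\langle\beta,v\rangle/s$ satisfies $|\phi|\le2\rho$. By Danskin's theorem, $\partial_h\Xi_r=h/s$ and $\partial_{u_r}\Xi_r=[\phi]_\delta$. Hence

$$\nabla_\beta\Xi_r(x)=-(\phi-[\phi]_\delta)\,v.$$

The right side of the equation for $s$ is $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $s$. So $s$ is $2$-Lipschitz in $x$. Use primes for the corresponding quantities at $x'$. If $v'\ne0$, then

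$$s|\phi-\phi'|=|\langle\beta,v-v'\rangle+\phi'(s'-s)|\le5\rho\|x-x'\|.$$

The two gradients therefore differ by at most $|\phi'|\|v-v'\|+\|v\||\phi-\phi'|\le12\rho\|x-x'\|$. If $v$ or $v'$ is zero, the corresponding gradient vanishes and the bound is immediate. ∎

### Proof of Theorem 5(a)

**Parameters.** Put $H=qV\le d$. Let $p$ be an even integer with $20\ell\le p\le22\ell$. Set $\sigma=1500p^{3/2}$ and $\nu=\sigma/\sqrt d$. Choose $\epsilon_1\in[200\sigma\epsilon,400\sigma\epsilon]$ so that $1/\epsilon_1$ is an integer of size at least $2$. Define

$$k=\Big\lfloor\min\big\{\epsilon_1^{-2},(d/H)^{1/4}\epsilon_1^{-1}\big\}\Big\rfloor,\quad\kappa=\epsilon_1\sqrt k,\quad\rho=\frac1{4k\kappa},\quad\delta=\frac\kappa{20k}.$$

We have $1/\epsilon_1\le k\le\epsilon_1^{-2}\le d/4$. Using also $d\ge\epsilon^{-4}$, we obtain

$$\kappa\le1,\qquad5\delta\le\rho\le\kappa/4,\qquad\kappa\sqrt{H/d}\le4\rho,\qquad\delta^2\ge8p\nu^2.\tag{1}$$

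It suffices to show that $T\le(k-1)q$ steps leave excess risk greater than $\epsilon$.

**The loss.** Draw $a_1,\dots,a_k$ as a uniformly random orthonormal family. The randomness $\omega$ consists of independent variables $g_0,\dots,g_k\sim\mathcal N(0,\nu^2I_d)$ and $\xi\sim\mathcal N(\delta,\nu^2)$. Define

$$\tilde\Xi_r(x)=\Xi_r(x)+\xi\|x\|+\langle g_0,x\rangle,$$

$$f_r(x)=\max_{j\le r}\Big\{\langle\kappa a_j+P_jg_j,\,x\rangle+\Big(1-\frac jk\Big)\tilde\Xi_r(x)\Big\}.$$

Let $\mathcal G$ be the event that all $\|g_j\|\le2\sigma$ and $0\le\xi\le2\delta$. It fails with probability $O(ke^{-p})$. On $\mathcal G$, the function $f_k$ is convex and $5\sigma$-Lipschitz. Clients in $I$ have loss $\mathbf 1_{\mathcal G}f_k/(5\sigma)$, and all other clients have loss zero.

In the *ideal run*, queries by clients of $I$ in window $r$ are answered with $f_r/(5\sigma)$. The ideal transcript through window $r$ depends on the hidden family only through $a_1,\dots,a_r$.

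**Step 1: the current direction stays weakly correlated.** Fix a query by a client of $I$ in window $r$ of the ideal run. We show that, except with probability $2He^{-p}$, both of its points satisfy

$$|\langle a_r,x\rangle|\le\rho\|P_rx\|.\tag{2}$$

Condition on $a_1,\dots,a_{r-1}$, on all noise from earlier windows, and on the variables $g_1,\dots,g_{r-1}$ of the queries in window $r$. Then $a_r$ is uniform on the sphere of $E_r$. Consider the fixed query and all queries by clients of $I$ in this window that can influence it. There are at most $H$ of them. In time order, they form a self-contained adaptive procedure.

Since $f_r$ is positively homogeneous, we may assume that each query consists of distinct unit vectors $x,x'$. Let $U=\mathrm{span}(P_rx,P_rx')$. The answer is a known function of

$$P_U(\kappa a_r+g_r),\qquad\frac{\tilde\Xi_r(x)+\tilde\Xi_r(x')}2,\qquad\frac{\tilde\Xi_r(x)-\tilde\Xi_r(x')}{\|x-x'\|}.$$

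The Gaussian noises in these three quantities are independent, because $x+x'\perp x-x'$. The first and third have variance $\nu^2$ per coordinate. The second has a known variance of at least $\nu^2$, which we rescale down to $\nu^2$.

By Lemma 9(iii), also applied with one point equal to $0$, the last two means are $12\rho$-Lipschitz in $\beta=P_Ua_r$ on the disc $\|\beta\|\le\rho$. In these two means, replace $\beta$ by its projection onto the disc. The modified procedure has the form required by Lemma 8, with $L=\kappa+24\rho\le7\kappa$.

By Lemma 8 and (1), every unit vector $v$ determined by the modified transcript satisfies

$$\|\langle a_r,v\rangle\|_{L^p}\le\frac\rho{10}+\frac{112\rho}{1500}<\frac\rho{2e}.$$

Markov's inequality gives $|\langle a_r,v\rangle|\le\rho/2$ except with probability $e^{-p}$. Apply this to an orthonormal basis of each of the at most $H$ spaces $U$. Except with probability $2He^{-p}$, every $\|\beta\|$ is at most $\rho$. On that event the modified and ideal procedures coincide, which proves (2).

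**Step 2: later directions stay hidden.** Let $x$ be a query point in window $r$ of the ideal run. Given the transcript so far and $a_1,\dots,a_r$, each $a_j$ with $j>r$ is uniform on the sphere of $E_{r+1}$. The noise of the query is fresh. By (1) and the spherical and Gaussian tail bounds, each of the following fails with probability $O(e^{-p})$:

- $|\langle a_j,x\rangle|\le\delta\|P_{r+1}x\|$, for each $j>r$;
- $|\langle P_jg_j,x\rangle|\le\delta\|P_rx\|$, for each $j\ge r$;
- $\xi\|x\|+\langle g_0,x\rangle\ge0$.

Similarly, the ideal output satisfies $|\langle a_k,\hat x\rangle|\le\delta$ except with probability $O(e^{-p})$.

There are at most $mT\le md^2$ queries. With probability at least $1/2$, all of these events hold, together with (2) and $\mathcal G$ for every query. Lemma 9(i) and (ii) then give

$$\tilde\Xi_k(x)=\tilde\Xi_r(x)\ge\|P_{r+1}x\|\ge\|P_rx\|/2.$$

For $j>r$, the $j$-th term of $f_k(x)$ minus its $r$-th term is thus at most

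$$\Big(3\delta+\kappa\rho-\frac1{2k}\Big)\|P_rx\|\le0.$$

Hence $f_k(x)=f_r(x)$ at every query point. By induction over the queries, the actual and ideal runs coincide on this event.

**Step 3: the risk.** Let $\bar f=\mathbb E_\omega[\mathbf 1_{\mathcal G}f_k]$. Keep only the term $j=k$ and use the symmetry $g_k\mapsto-g_k$. On the event above, this gives

$$\bar f(\hat x)\ge-\kappa\delta\ge-\epsilon_1/20.$$

At $x^*=-k^{-1/2}\sum_ja_j$ we have $\langle\kappa a_j,x^*\rangle=-\epsilon_1$ and $\Xi_k(x^*)\le\delta\sqrt k=\epsilon_1/20$. The expected maximum absolute value of the $k+1$ linear noise terms at $x^*$ is at most $\nu\sqrt{2\log(2k+2)}\le\delta/2$. Therefore

$$\bar f(x^*)\le-0.9\,\epsilon_1+\delta\sqrt k+3\delta\le-0.7\,\epsilon_1.$$

Excess risk is nonnegative on $\Omega$, so its expectation is at least

$$\frac12\cdot\frac19\cdot\frac1{5\sigma}\cdot\frac{\epsilon_1}2>\epsilon.$$

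Since $\sigma^2=O(\ell^3)$, the bound $T^*>(k-1)q$ is the claim. ∎

### Proof of Theorem 5(b)

Let $k=\lfloor1/(150\epsilon)\rfloor$ and $\delta=k^{-3/2}/6$, and suppose $T\le(k-1)q$. For a uniformly random orthonormal family, put $u_j=\langle a_j,x\rangle$ and $u_0=k^{-1/2}$. For $\iota\in\{0,1\}$, clients in $I_\iota$ have loss

$$\frac14\max\Big\{\frac1{\sqrt k}\sum_{j\in[k],\ j\equiv\iota\ (\mathrm{mod}\ 2)}(u_{j-1}-u_j-2\delta)_+,\ \ 4\|x\|-4\Big\}.$$

All other clients have loss zero. The first entry of the maximum is $2$-Lipschitz, because its terms use disjoint coordinates. So the loss is convex and $1$-Lipschitz. For $\|x\|\ge3$, the second entry dominates, even if some terms of the sum are dropped.

In the ideal run, answer queries in window $r$ using only the terms $j\le r$. In that window:

- the set with the parity of $r$ makes queries depending only on $a_1,\dots,a_r$, and its dropped terms involve only $a_{r+1},\dots,a_k$;
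- the other set is not reached by the first, so its queries depend only on $a_1,\dots,a_{r-1}$, and its dropped terms involve only $a_r,\dots,a_k$.

We have $q\le\tau$ and $d\ge\epsilon^{-4}\ge Ck^3\ell$. By spherical concentration and a union bound, the following holds with probability at least $1/2$. At every query point of norm at most $3$, all coordinates in the dropped terms have $|u_j|\le\delta$, and also $|u_k(\hat x)|\le\delta$.

On this event the dropped terms vanish, so the actual run is the ideal run. Telescoping gives

$$F(\hat x)\ge\frac{k^{-1/2}-(2k+1)\delta}{36\sqrt k}\ge\frac1{72k}.$$

The risk is nonnegative and vanishes at $k^{-1/2}\sum_ja_j$. The expected excess risk is thus at least $1/(144k)>\epsilon$. ∎

### Proof of Theorem 5(c)

Let $a$ be uniform on the unit sphere, let $\kappa=10\epsilon$, and let $\omega=g\sim\mathcal N(0,I_d/d)$. Give every client the loss $\frac13\langle\kappa a+g,x\rangle\mathbf 1\{\|g\|\le2\}$. Suppose $mT\le cd/\epsilon^2$.

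Without the indicator, Lemma 8 applies with $p=2$, $L=\kappa$, $\nu=d^{-1/2}$ and $H=mT$. It gives $\mathbb E|\langle a,\hat x\rangle|\le1/4$. The indicator changes the run with probability at most $mTe^{-d/2}\le1/4$, so $\mathbb E\langle a,\hat x\rangle\ge-1/2$ in the actual run. The expected excess risk is

$$\frac\kappa3\,\mathbb P(\|g\|\le2)\,\big(1+\mathbb E\langle a,\hat x\rangle\big)>\epsilon.\qquad∎$$

### Proofs of Corollaries 6 and 7

The upper bounds are Theorem 3 and Corollary 4. Theorem 5(c) supplies the term $d/(m\epsilon^2)$ in every case.

**Cliques.** There are between $m/B$ and $2m/B$ cliques, and $N(s)$ equals their number for $1\le s<\tau$. This gives the bounds on $G$. Take $q=\tau$.

- If $\tau B\le d$, apply part (a) with $I=[m]$ and $V=B$. Here $\tau(d/(\tau B))^{1/4}$ is at least $\tau$ and has order $\sqrt\tau(dG)^{1/4}$.
- If $\tau B>d$, then $\sqrt\tau(dG)^{1/4}=O(\tau)$. Apply part (b) to the two halves.

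**Trees.** Put $q=\lfloor\tau/2\rfloor$. Attach $\lfloor(m-1)/q\rfloor\ge2$ paths of length $q$ to a root, and place any remaining clients on one shorter path. The full paths contain at least $2m/3$ clients.

Let $I$ consist of their vertices at depth greater than $q/2$, so $|I|\ge m/3$. Vertices of $I$ on different paths are at distance greater than $q$.

- If $q^2\le d$, apply part (a) with $V=q$.
- If $q^2>d$, split the full paths as evenly as possible into two groups. Each group contains at least $m/9$ vertices of $I$, so part (b) applies.

**Ring.** Two opposite arcs of $\lceil m/9\rceil$ clients are at distance at least $m/4$. Apply part (b) with $q=\lceil m/4\rceil$. ∎
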